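# Bayes Optimality of Linear Autoencoders for Ranking Sparse Implicit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear autoencoders (LAEs) are fitted by least squares, yet they often rank items as well as deep recommenders. Known generalization bounds control their mean squared error (MSE). They do not control ranking metrics or limit what a nonlinear model could achieve. We prove that LAEs are asymptotically Bayes-optimal rankers for sparse populations that are close to a Gaussian latent factor model with weak pairwise correlations. The popularities, covariance spectrum and latent dimension are otherwise unrestricted. After an explicit item-wise calibration, the LAE score approximates the posterior probability that an item is held out. Excess MSE over the best *linear* model therefore bounds ranking regret against *all* recommenders. We derive a formula for the best achievable Recall@K in terms of the LAE's per-item MSE. Finally, for logistic factor models with $n$ items of popularity at least $1/n$, a closed-form low-rank LAE reaches this optimum from $n^{1+o(1)}$ users, while no algorithm can do so in general from $o(n)$ users.

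## 1 Introduction

EASE [1] and EDLAE [2] score an item by summing weights over a user's history, and obtain those weights from one matrix inversion. Tuned neural recommenders often fail to beat such linear models [1, 3]. Guo, Jin, Li and Zhou [4] began a statistical theory of this success. They expressed hold-out evaluation as multivariate linear regression under a relaxed MSE and bounded its risk by PAC-Bayes methods. In their experiments, the bound moves together with Recall@K and NDCG@K.

Two questions remain. Why should a small MSE give a good ranking? And why should a nonlinear model not do much better? Three obstacles stand in the way of an answer.

**A Nonlinear Optimum**: For Gaussian observations the Bayes predictor is linear, so least squares is optimal [5]. For binary interactions this fails. In the populations studied here, the best LAE explains strictly less variance than the Bayes predictor. The standard reduction from ranking to regression [6] then gives a regret bound that does not vanish.

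**Short Histories**: A long enough history identifies the user's tastes [7]. We must also treat histories whose length is comparable to the latent dimension. The signal and the remaining uncertainty are then both of constant order, so we need a sharp limit on the performance of every recommender.

**Few Users**: An LAE on $n$ items has $n^2$ weights, while the datasets in [4] have only 5 to 30 users per item.

Our contributions are the following.

- (Section 3) Under Assumption 3.1, every LAE with small excess MSE is nearly Bayes-optimal for ranking after an item-wise calibration (Theorem 3.3). This covers the minimizers of the relaxed MSE, with or without a zero diagonal (Corollary 3.4).
- (Section 4) We express the best Recall@K of any recommender through the MSE of the best LAE (Theorem 4.1). For homogeneous items, the uncalibrated LAE attains it (Corollary 4.2). We also show that no condition on co-occurrences alone can replace our assumption (Proposition 4.4).
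- (Section 5) A closed-form estimator reaches the optimum from a nearly linear number of users (Theorem 5.1), and a linear number is necessary (Theorem 5.2).

Appendix A contains the proofs. Appendix B reviews related work and credits the ideas we borrow. Appendix C discusses limitations.

## 2 Preliminaries

**Notation**: Scalar functions, products and quotients act entrywise on vectors. We write $[z]_T=\max(-T,\min(z,T))$, and $\Phi$ is the standard normal distribution function. Both $A\lesssim B$ and $A=O(B)$ mean
$$|A|\le\big(e^{\tau^2}/(p(1-p))\big)^{c_0}B$$
for an absolute constant $c_0$, with $p$ and $\tau$ defined below. The letter $c$ denotes an absolute constant in $(0,1)$ that may decrease from line to line. No constant depends on the number of items, the history length or the latent dimension.

**Users**: A user has a random vector $q\in[0,1]^n$. Given $q$, the entries of the history $h\in\{0,1\}^n$ are independent, with $h_i\sim\mathrm{Bernoulli}(q_i)$. The *popularity* of item $i$ is $a_i=\mathbb Eq_i>0$, and the user's *affinity* for it is $\lambda_i=q_i/a_i$. Let $L=\sum_ia_i$ be the mean history length and $D=\operatorname{diag}(a)$. For a random vector $f$, set
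$$\langle f\rangle=\frac1L\sum_ia_i\,\mathbb Ef_i,\qquad \|f\|_a^2=\langle f^2\rangle .$$

**Hold-out Evaluation**: Draw independent uniform variables $U_i\in[0,1]$ and let $x^t_i=h_i\mathbf 1\{U_i\le t\}$. For a fixed $p\in(0,1)$, the input is $x=x^p$ and the target is $y=h-x$, as in [4]. Let $\mu=\mathbb Ey=(1-p)a$ and $S=\sum_i\mu_i$. The Bayes predictor is $\pi=\mathbb E[y\mid x]$.

**LAEs and the Relaxed MSE**: An LAE outputs $z=Wx+b$. Its risk on item $i$ is $R_i(W,b)=\mathbb E(y_i-z_i)^2$. The sum $\sum_iR_i(W,0)$ is the true risk in [4]. Let $R_i^*$ be the minimum of $R_i$ over all $(W,b)$. The normalized excess MSE is
$$\mathcal E(W,b)=\frac1S\sum_i\frac{R_i(W,b)-R_i^*}{\mu_i}.$$

**Ranking Metrics**: A recommender is any map, possibly randomized, from $x$ to an ordering $\sigma$ of the items. It may know the population exactly. We consider the metrics
$$\mathcal U(\sigma)=\mathbb E\,\frac{\sum_j\alpha_j\,y_{\sigma(j)}}{N(\mathbf 1^Ty)},\qquad 0/0:=0 .$$
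Here $1\ge\alpha_1\ge\dots\ge\alpha_n\ge0$, and $N$ is concave and nondecreasing, with $N(0)=0$ and $N(k)\ge\sum_{j\le k}\alpha_j$. Recall@K has $\alpha_j=\mathbf 1\{j\le K\}$ and $N(k)=k$.

The metric enters our bounds only through $S/N(S)$. This ratio is $1$ for Recall@K, and $\max(1,S/K)$ for the variant with $N(k)=\min(k,K)$. For NDCG@K, where $N$ linearly interpolates the ideal DCG, it is at most $\max(1,S/K)\log_2(K+1)$.

## 3 Bayes Optimality of LAEs

### 3.1 The Statistical Assumption and the Main Theorem

**Assumption 3.1.** Let $\tau\ge1$ and $\eta\in(0,1]$. The vector $q$ can be coupled with $\theta\sim\mathcal N(0,C)$, where $\max_iC_{ii}\le\tau^2$, so that with $\lambda_i^\circ=e^{\theta_i-C_{ii}/2}$:

- (a) $\|\lambda-\lambda^\circ\|_a^2\le\eta$ (nearly log-normal affinities);
- (b) $\frac1L\sum_{i,j}a_ia_jC_{ij}^4\le\eta$ (weak pairwise correlations);
- (c) $\frac1L\sum_ia_i^2\le\eta$ and $\frac1L\le\eta$ (sparse histories with many items).

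We take $h$ independent of $\theta$ given $q$. Condition (a) is a transport distance, so neither the link function nor the taste distribution has to be exact.

**Example 3.2** (Logistic matrix factorization [8]). Let $q_i=1/(1+e^{-\beta_i-\theta_i})$, with arbitrary intercepts $\beta_i$ and $\theta\sim\mathcal N(0,C)$. Then $\|\lambda-\lambda^\circ\|_a^2\lesssim\frac1L\sum_ia_i^2$, so sparsity implies (a).

Suppose further that $\theta_i=v_i^Tu$, where $u\sim\mathcal N(0,I_r)$, $\|v_i\|_2\le\tau$, and the $v_i$ have independent uniform directions. The left side of (b) then has mean at most $\tau^8(3L/r^2+\max_ia_i)$. Thus we may take $\eta\to0$ whenever $\tau$ is fixed, $\max_ia_i\to0$ and $1\ll L\ll r^2$. The ratio $L/r$ may tend to zero, a constant or infinity.

For an LAE with output $z$, define the *calibrated score*
$$\hat\pi_i=\mu_i\exp\left(\left[\frac{z_i}{\mu_i}-1-\frac{\operatorname{Var}z_i}{2\mu_i^2}\right]_T\right).\tag{1}$$
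Computing it requires only the co-occurrence matrix $\mathbb Ehh^T$. Apart from the clipping, $\ln\hat\pi$ is the output of another LAE, with rescaled rows and a new bias.

**Theorem 3.3.** Suppose Assumption 3.1 holds. For any LAE $(W,b)$ and any $T\ge0$, let
$$\varepsilon_T=e^T\big(\eta+\mathcal E(W,b)\big)^c+e^{-T/2}.$$

(a) The calibrated score approximates the Bayes predictor:
$$\frac1S\sum_i\mathbb E|\pi_i-\hat\pi_i|\lesssim\varepsilon_T .$$

(b) Let $\hat\sigma$ sort the items by decreasing $\hat\pi_i$. For every metric of Section 2,
$$\sup_\sigma\mathcal U(\sigma)-\mathcal U(\hat\sigma)\lesssim\Big(1+\frac S{N(S)}\Big)\varepsilon_T,$$
where the supremum is over all recommenders.

When $\eta+\mathcal E\le1$, the choice $T=\frac c2\ln\frac1{\eta+\mathcal E}$ gives $\varepsilon_T\le2(\eta+\mathcal E)^{c/4}$. Moving already observed items to the end of the list can only improve $\mathcal U(\hat\sigma)$.

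The proof compares all hold-out rates at once. Integrated over the rate, the Bayes log-loss is nearly at least the information that a history carries about the user. A Gaussian posterior gives a lower bound on this information. The integrated log-loss of calibrated zero-diagonal LAEs matches that lower bound, so no other predictor can be appreciably better. Monotonicity of the Bayes loss then transfers this conclusion to the single rate $p$.

### 3.2 Applying the Theorem to EASE and EDLAE

**Corollary 3.4.** Under Assumption 3.1, let $W$ minimize $\mathbb E\|y-Wx\|_2^2$, either over all matrices or over those with zero diagonal. Then $\mathcal E(W,0)\lesssim\sqrt\eta$. For a suitable $T$, its calibrated ranking has Recall@K within $O(\eta^c)$ of the best recommender, simultaneously for all $K$.

Up to a global factor, the zero-diagonal minimizer is the population EASE solution with ridge penalty $\frac{1-p}pa_j$ on item $j$. This is full-rank EDLAE with dropout probability $1-p$ [2]. With equal popularities it is ordinary EASE.

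## 4 Recall@K as a Function of the MSE

### 4.1 The Formula

Define the normalized MSE gain of item $i$ by
$$s_i^2=\frac{\operatorname{Var}y_i-R_i^*}{\mu_i^2},$$
and let $\mathrm{Rec}^*_K$ be the best Recall@K of any recommender.

**Theorem 4.1.** Under Assumption 3.1, for every $K\le n$ and with $\xi\sim\mathcal N(0,1)$,
$$\mathrm{Rec}_K^*=\frac1S\min_{v\ge0}\Big\{Kv+\sum_i\mathbb E\big(\mu_ie^{s_i\xi-s_i^2/2}-v\big)_+\Big\}+O(\eta^c).$$

The best performance of any model can thus be computed from the residuals of a linear regression.

**Corollary 4.2.** Suppose also that all $a_i$ are equal. Let $s^2=\frac1n\sum_is_i^2$ and $\upsilon=\frac1n\sum_i|s_i^2-s^2|$. For any LAE, both $\mathrm{Rec}_K^*$ and the Recall@K of the *raw* scores $Wx+b$ equal
$$\Phi\big(\Phi^{-1}(K/n)+s\big)+O\big((\eta+\upsilon+\mathcal E(W,b))^c\big).$$

Here $s^2=n(R_0-R^*)/S^2$, where $R^*=\sum_iR_i^*$ and $R_0$ is the MSE of the constant prediction $\mu$. As $\eta,\upsilon\to0$, the proof shows that $\pi_i/\mu_i$ is asymptotically log-normal for a typical item. The normalized MSE gain of the Bayes predictor is therefore at least $e^{s^2}-1-o(1)$, against $s^2$ for the LAE. A nonlinear model can improve the MSE substantially without improving the ranking.

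**Example 4.3.** Fix $p$ and let $r\to\infty$ with $n/r\to\infty$. In the logistic model, draw the $v_i$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. Choose a common intercept so that $a_i=r/n$, and hence $L=r$. In probability, $\eta\to0$, $\upsilon\to0$ and $s^2\to p/(1+p)$. For $K=\lfloor n/2\rfloor$, population EASE and the best recommender both have Recall@K tending to $\Phi(\sqrt{p/(1+p)})$.

This limit lies strictly between chance, $1/2$, and the value $\Phi(1)$ available to someone who knows the user's tastes.

### 4.2 The Role of the Taste Distribution

Condition (a) cannot be dropped, even when all second moments are preserved.

**Proposition 4.4.** In Example 4.3, suppose also that $r/\ln n\to\infty$. With probability tending to one, there is a second population with exactly the same $\mathbb Ehh^T$ on which population EASE has the same Recall@K, but $\mathrm{Rec}_K^*\ge\Phi(1)-o(1)$.

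## 5 Learning a Bayes-Optimal LAE from Finitely Many Users

### 5.1 A Closed-form Estimator and its Guarantee

Given $m$ independent histories, hats denote moments under their empirical distribution, with fresh hold-out masks. Algorithm 1 minimizes $\sum_i\hat R_i(W,b)/\hat a_i$ subject to $\operatorname{rank}W\le k$.

> **Algorithm 1: Calibrated low-rank LAE**
>
> 1. Compute $\hat a$, $\hat D=\operatorname{diag}(\hat a)$ and $\hat\Sigma=p^2\widehat{\operatorname{Cov}}(h)+p(1-p)\hat D$.
> 2. Set $\tilde W=\frac{1-p}p(I-p\hat D\hat\Sigma^{-1})$.
> 3. Let $Y_k$ be the rank-$k$ truncated SVD of $\hat D^{-1/2}\tilde W\hat\Sigma^{1/2}$.
> 4. Set $\hat W=\hat D^{1/2}Y_k\hat\Sigma^{-1/2}$, $\hat\mu=(1-p)\hat a$ and $\hat b=\hat\mu-p\hat W\hat a$.
> 5. Rank by (1), with $\hat\mu_i$ in place of $\mu_i$ and $(\hat W\hat\Sigma\hat W^T)_{ii}$ in place of $\operatorname{Var}z_i$.

Let $\omega=\max_i\mathbb E\max_{j\le m}\lambda_i^{(j)}$, where $\lambda^{(j)}$ is the affinity vector of training user $j$. Let $a_{\min}=\min_ia_i$.

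**Theorem 5.1.** There is a constant $\kappa\lesssim1$ with the following property. Suppose Assumption 3.1 holds, $\epsilon,\delta\in(0,\frac12)$, and
$$m\ge\kappa\Big(n\omega+\frac{\ln m}{a_{\min}}\Big)\frac{\ln(2n)}{\epsilon^2\delta^2}.$$
Then, with probability at least $1-\delta$, for every $1\le k\le n$,
$$\mathcal E(\hat W,\hat b)\lesssim\eta+\frac Lk+\frac{k\epsilon^2}L.\tag{2}$$
On the same event, the scores of Algorithm 1 satisfy Theorem 3.3 with the right side of (2) in place of $\eta+\mathcal E$.

The choice $k=\min(n,\lceil L/\epsilon\rceil)$ gives $\mathcal E\lesssim\eta+\epsilon$, since (c) implies $L/n\le\eta$. In the logistic model, $\omega\lesssim e^{\tau\sqrt{2\ln m}}$. Hence, for fixed $\tau,p,\epsilon,\delta$ and $a_{\min}\ge1/n$, it suffices to have $m=n^{1+o(1)}$ users, whatever the latent dimension. For the full-rank choice $k=n$, the same theorem gives $m=n^{2+o(1)}/L$.

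### 5.2 A Lower Bound for All Learning Algorithms

**Theorem 5.2.** In Example 4.3, let any algorithm be trained on $m=o(n)$ users, without access to the $v_i$. Averaged over the $v_i$ and the training data, its Recall@K is at most $K/n+o(1)$.

## References

[1] H. Steck. Embarrassingly shallow autoencoders for sparse data. WWW, 2019.

[2] H. Steck. Autoencoders that don't overfit towards the identity. NeurIPS, 2020.

[3] M. Ferrari Dacrema, P. Cremonesi, D. Jannach. Are we really making much progress? RecSys, 2019.

[4] R. Guo, R. Jin, X. Li, Y. Zhou. PAC-Bayes bounds for multivariate linear regression and linear autoencoders. NeurIPS, 2025. arXiv:2512.12905.

[5] A. Wortsman, F. Gerace, B. Loureiro, Y. M. Lu. A random matrix theory of masked self-supervised regression. arXiv:2601.23208.

[6] D. Cossock, T. Zhang. Statistical analysis of Bayes optimal subset ranking. IEEE Trans. Inf. Theory, 2008.

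[7] J. Kleinberg, M. Sandler. Using mixture models for collaborative filtering. STOC, 2004.

[8] C. Johnson. Logistic matrix factorization for implicit feedback data. NIPS Workshop, 2014.

[9] D. Barber, F. Agakov. The IM algorithm: a variational approach to information maximization. NIPS, 2003.

[10] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.

[11] H. Steck. Markov random fields for collaborative filtering. NeurIPS, 2019.

[12] R. Jin, D. Li, J. Gao, Z. Liu, L. Chen, Y. Zhou. Towards a better understanding of linear models for recommendation. KDD, 2021.

[13] R. Guo, X. Li, H. Zhou, Y. Zhou, R. Jin. Generalizing linear autoencoder recommenders with decoupled expected quadratic loss. arXiv:2603.07402.

[14] J. Srisoparp, D. Ponnoprat. Discovering topics from linear autoencoders. arXiv:2610.34739.

[15] K.-C. Li, N. Duan. Regression analysis under link violation. Ann. Statist., 1989.

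[16] A. Ramirez, L. Paninski. Fast inference in generalized linear models via expected log-likelihoods. J. Comput. Neurosci., 2014.

[17] S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. A latent variable model approach to PMI-based word embeddings. TACL, 2016.

[18] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.

[19] J. Møller, A. Syversveen, R. Waagepetersen. Log Gaussian Cox processes. Scand. J. Statist., 1998.

[20] W. Huang, K. Zhang. Information-theoretic bounds and approximations in neural population coding. arXiv:1611.01414.

[21] C. Zheng, Y. Benjamini. Estimating mutual information in high dimensions via classification error. arXiv:1606.05229.

[22] R. Atar, T. Weissman. Mutual information, relative entropy, and estimation in the Poisson channel. IEEE Trans. Inf. Theory, 2012.

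[23] C. Méasson, A. Montanari, R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. IEEE Trans. Inf. Theory, 2008.

[24] Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. Information and Inference, 2017.

[25] F. Bunea, Y. She, M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. Ann. Statist., 2011.

## Appendix A: Proofs

### A.1 Preliminary Estimates

Assumption 3.1 is in force throughout A.1–A.3. Every fixed moment of $\lambda_i^\circ$ is $O(1)$, so $\|\lambda\|_a\lesssim1$.

Let $e_i=\mathbb E[q_i\lambda_i]=a_i\mathbb E\lambda_i^2\in[0,1]$. Then $e_i\le2e^{\tau^2}a_i+2a_i\mathbb E(\lambda_i-\lambda_i^\circ)^2$. Using $e_i^2\le e_i$ whenever the second term is the larger one, we obtain
$$\langle e\rangle=\frac1L\sum_i\mathbb Eq_i^2\lesssim\eta,\qquad\sum_ie_i^2\lesssim\eta L.\tag{3}$$

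Given $q$, both $\mathbf 1^Tx/(pL)$ and $\mathbf 1^Ty/S$ have mean $a^T\lambda/L$. Their expected conditional variances are $O(1/L)$. By Hölder's inequality and (b),
$$\operatorname{Var}(a^T\lambda/L)\le2\eta+\frac2{L^2}\sum_{i,j}a_ia_j|e^{C_{ij}}-1|\lesssim\eta+(\eta/L)^{1/4}.$$
Hence
$$\operatorname{Var}\frac{\mathbf 1^Tx}{pL}+\operatorname{Var}\frac{\mathbf 1^Ty}S\lesssim\sqrt\eta.\tag{4}$$

The nonlinear part of $\lambda$ is not small. The next lemma shows that it is spread over many directions.

**Lemma A.1.** We have $D^{1/2}(\lambda-\mathbf 1)=D^{1/2}\theta+\psi+\Delta$, where $\psi$ and $\Delta$ are centered and
$$\mathbb E\psi\theta^T=0,\quad\operatorname{Cov}\psi\preceq I,\quad\|\operatorname{Cov}\psi\|_F^2\lesssim\eta L,\quad\mathbb E\|\Delta\|_2^2\lesssim\eta L .$$

*Proof.* Let $\psi_0=D^{1/2}(\lambda^\circ-\mathbf 1-\theta)$. Since $\mathbb E\lambda_i^\circ\theta_j=C_{ij}$, it is uncorrelated with $\theta$. Its covariance has entries $\sqrt{a_ia_j}\,(e^{C_{ij}}-1-C_{ij})$, so $\|\operatorname{Cov}\psi_0\|_F^2\lesssim\eta L$ by (b).

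Let $\Pi$ project onto the eigenvectors of $\operatorname{Cov}\psi_0$ with eigenvalue above $1$. Then $\mathbb E\|\Pi\psi_0\|_2^2\le\|\operatorname{Cov}\psi_0\|_F^2$. Take $\psi=(I-\Pi)\psi_0$ and $\Delta=\Pi\psi_0+D^{1/2}(\lambda-\lambda^\circ)$. ∎

For $t\in(0,1]$, define
$$\tilde C=D^{1/2}CD^{1/2},\quad G=(I+tCD)^{-1}C,\quad\Gamma=C-G,\quad Z=G(x^t-ta),$$
$$A=tD^{1/2}GD^{1/2}=I-(I+t\tilde C)^{-1},\qquad\gamma_i=\Gamma_{ii}.$$
The vector $Z$ is our reference linear score. Diagonalizing $\tilde C$ gives
$$0\preceq tGDG\preceq G\preceq C,\qquad\Gamma=tGDC=tGDG+t^2GDCDG .$$
If $0\preceq B\preceq C$, then $B^{\otimes4}\preceq C^{\otimes4}$, and the entrywise fourth powers are principal submatrices of these tensor powers. Thus (b) also holds with $G$ or $\Gamma$ in place of $C$.

Put $\zeta=\psi+\Delta$. Since $0\preceq A\preceq I$ and $\operatorname{tr}A\le\operatorname{tr}\tilde C\le\tau^2L$,
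$$\mathbb E\,\zeta^TA\zeta\le2\|A\|_F\|\operatorname{Cov}\psi\|_F+2\,\mathbb E\|\Delta\|_2^2\lesssim\sqrt\eta\,L.\tag{5}$$

### A.2 Four Lemmas

Let $Z^\circ=tGD\theta+\xi$, where $\xi\sim\mathcal N(0,tGDG)$ is independent of $\theta$. Then $\operatorname{Cov}Z^\circ=\operatorname{Cov}(Z^\circ,\theta)=\Gamma$. Define
$$d_{il}=\sup_\varphi\big|\mathbb E\varphi(\theta,Z_i,Z_l)-\mathbb E\varphi(\theta,Z_i^\circ,Z_l^\circ)\big|,$$
over bounded measurable $\varphi$ that are 1-Lipschitz in the last two arguments.

**Lemma A.2.** $L^{-2}\sum_{i,l}a_ia_ld_{il}\lesssim\eta^{1/8}$ and $\langle|\operatorname{Var}Z-\gamma|\rangle\lesssim\eta^{1/4}$.

*Proof.* Averages over $(i,l)$ use the weights $a_ia_l/L^2$. By Lemma A.1,
$$Z=G(x^t-tq)+tGD\theta+D^{-1/2}A\zeta .$$
The last term has norm $\|\cdot\|_a\lesssim\eta^{1/4}$ by (5), so we may discard it.

Let $Q_{ij}=ta_jG_{ij}^2$. Its row sums are $(tGDG)_{ii}\le\tau^2$, and $a_iQ_{ij}$ is symmetric. Therefore $\langle Qf\rangle\le\tau^2\langle f\rangle$ for $f\ge0$. Coordinate $i$ of the two remaining terms has variance $\gamma_i-t(Qe)_i$. With (3), this proves the second claim.

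For the first claim, condition on $(q,\theta)$ and let $g_j=(G_{ij},G_{lj})^T$. The sum $\sum_jg_j(x_j^t-tq_j)$ has independent centered terms. Its covariance is $\Xi=\sum_jtq_j(1-tq_j)g_jg_j^T$, and its third absolute moments sum to at most $\rho=\sum_jtq_j\|g_j\|_2^3$.

Smooth $\varphi$ with a Gaussian of width $\delta$. This changes it by $O(\delta)$ and makes its third derivatives $O(\delta^{-2})$. Lindeberg's replacement argument, with $\delta=\rho^{1/3}$, then replaces the sum by $\mathcal N(0,\Xi)$ at cost $O(\rho^{1/3})$. By Cauchy–Schwarz, the average of $\mathbb E\rho$ is at most a constant times
$$\frac1L\sum_{i,j}ta_ia_j|G_{ij}|^3\le(\tau^2\eta)^{1/2}.$$

It remains to replace $\Xi$ by $\Xi^\circ=\sum_jta_jg_jg_j^T$. This costs at most
$$\|\Xi^{1/2}-(\Xi^\circ)^{1/2}\|_F\le\sqrt2\,\|\Xi-\Xi^\circ\|_{\rm op}^{1/2}.$$
Each entry of $\Xi-\Xi^\circ$ has the form
$$\sum_jb_j(\lambda_j^\circ-1)+\sum_jb_j(\lambda_j-\lambda_j^\circ-tq_j\lambda_j),\qquad|b_j|\le Q_{ij}+Q_{lj},$$
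with deterministic $b_j$. The second sum has average $L^1$ norm $O(\sqrt\eta)$, by (a) and (3).

For the first sum, use $|e^{C_{jk}}-1|\lesssim\sqrt\eta+C_{jk}^2/\sqrt\eta$. The kernel on the right is entrywise nonnegative and positive semidefinite. The average variance of the first sum is therefore at most a constant times
$$\sqrt\eta+\frac{\operatorname{tr}(\tilde QP\tilde Q)}{\sqrt\eta\,L},\qquad\tilde Q_{ij}=t\sqrt{a_ia_j}\,G_{ij}^2,\quad P_{ij}=\sqrt{a_ia_j}\,C_{ij}^2 .$$
The matrix $\tilde Q$ is symmetric and similar to $Q$, so $\|\tilde Q\|_{\rm op}\le\tau^2$. Both $\|\tilde Q\|_F^2$ and $\|P\|_F^2$ are at most $\eta L$. The trace is thus at most $\tau^2\eta L$. So $\mathbb E\|\Xi-\Xi^\circ\|_{\rm op}$ averages to $O(\eta^{1/4})$, and Jensen's inequality completes the proof. ∎

Let $\ell(u,v)=u\ln(u/v)-u+v$ and $\bar\lambda_i^t=\mathbb E[\lambda_i\mid x^t_{-i}]$, where $x^t_{-i}$ omits coordinate $i$. With $\nu_1\ge\nu_2\ge\cdots$ the eigenvalues of $\tilde C$, define
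$$M(t)=\langle\ell(\lambda,\bar\lambda^t)\rangle,\qquad g(t)=\frac1{2L}\sum_ia_iG_{ii}=\frac1{2L}\sum_j\frac{\nu_j}{1+t\nu_j}.$$
If each $f_i$ is a positive function of $x^t_{-i}$, then
$$\langle\ell(\lambda,f)\rangle=M(t)+\langle\ell(\bar\lambda^t,f)\rangle.\tag{6}$$
Also $M(t)=\langle\lambda\ln\lambda\rangle-\langle\bar\lambda^t\ln\bar\lambda^t\rangle$. For $s<t$, $x^s$ is an independent thinning of $x^t$, so $M$ is nonincreasing by Jensen's inequality.

**Lemma A.3.** Let $w_i^t=Z_i-G_{ii}(x_i^t-ta_i)-\gamma_i/2$, which depends only on $x^t_{-i}$. For all $T\ge0$,
$$\big\langle\ell(\lambda,e^{[w^t]_T})\big\rangle=g(t)+O(e^T\eta^{1/8}+e^{-T}).$$

*Proof.* The left side equals
$$\langle\lambda\ln\lambda\rangle-1+\big\langle e^{[w^t]_T}-\lambda[w^t]_T\big\rangle .$$
For $u,v\ge0$ we have $|u\ln u-v\ln v|\le|u-v|^{1/2}+|u-v|(u+v)$. Replacing $\lambda$ by $\lambda^\circ$ in the first term thus costs $O(\eta^{1/4})$.

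Replacing $\lambda$ by $\min(\lambda^\circ,e^T)$ in the last term costs $O(T\sqrt\eta+Te^{-2T})$. The resulting function is bounded and $2e^T$-Lipschitz in $w_i^t$. The deleted diagonal term has average absolute value at most $2\tau^2\eta$. By Lemma A.2, we may replace $w_i^t$ by $w_i^\circ=Z_i^\circ-\gamma_i/2$ at cost $O(e^T\eta^{1/8})$. Gaussian exponential moments then remove both truncations at cost $O(e^{-T})$.

Finally,
$$\mathbb E\lambda_i^\circ\ln\lambda_i^\circ=C_{ii}/2,\qquad\mathbb Ee^{w_i^\circ}=1,\qquad\mathbb E\lambda_i^\circ w_i^\circ=\gamma_i/2 .$$
Item $i$ therefore contributes $(C_{ii}-\gamma_i)/2=G_{ii}/2$. ∎

**Lemma A.4.** The mutual information between $q$ and $h$ satisfies
$$\int_0^1g(t)\,dt-O(\sqrt\eta)\le\frac{I(q;h)}L\le\int_0^1M(t)\,dt+O(\eta).$$

*Proof. Lower bound.* Take $t=1$. Write $\theta=Vu$, where $V$ has full column rank $r$ and $u\sim\mathcal N(0,I_r)$. Put $B=V^TDV$ and $\hat u=(I+B)^{-1}V^T(h-a)$. Then $G=V(I+B)^{-1}V^T$.

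The relative entropy of the true posterior of $u$ with respect to $\mathcal N(\hat u,(I+B)^{-1})$ is nonnegative. Together with data processing, this gives
$$I(q;h)\ge I(u;h)\ge\tfrac12\ln\det(I+B)+\tfrac r2-\tfrac12\,\mathbb E(u-\hat u)^T(I+B)(u-\hat u).$$
The first term on the right equals $L\int_0^1g$. To bound the quadratic form, write
$$(I+B)(u-\hat u)=u-V^T(h-q)-V^TD^{1/2}\zeta .$$

The vector $h-q$ is centered given $(q,\theta)$ and has covariance at most $D$. So the first two summands contribute at most $\operatorname{tr}(I+B)^{-1}+\operatorname{tr}B(I+B)^{-1}=r$. The third contributes $\mathbb E\zeta^TA\zeta\lesssim\sqrt\eta L$. Since $\psi$ is uncorrelated with $u$, the only cross term is between $u$ and $\Delta$. Its size is at most
$$2\|D^{1/2}V\|_F\,(\mathbb E\|\Delta\|_2^2)^{1/2}\lesssim\sqrt\eta\,L .$$

*Upper bound.* The path $(x^t)_{t\le1}$ is described by the set $J=\{i:h_i=1\}$ and the times $(U_i)_{i\in J}$. Given $q$, its density is $\prod_{i\in J}q_i\prod_{i\notin J}(1-q_i)$.

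Compare it with the jump process in which an absent item $i$ appears at rate $a_i\bar\lambda_i^t\le1$. (Set $\bar\lambda_i^t=1$ on configurations of probability zero.) This process does not depend on $q$, and its density is
$$\prod_{i\in J}a_i\bar\lambda_i^{U_i}\cdot\exp\Big(-\int_0^1\sum_i(1-x_i^t)\,a_i\bar\lambda_i^t\,dt\Big).$$
The information $I(q;h)$ is at most the expected log ratio of the two densities. Given $q$, the pair $(h_i,U_i)$ is independent of the other coordinates. Therefore
$$I(q;h)\le\sum_i\int_0^1\mathbb E\Big[q_i\ln\frac{\lambda_i}{\bar\lambda_i^t}\Big]dt+\sum_i\mathbb E(1-q_i)\ln(1-q_i)+L .$$
The first sum is $L\int_0^1M$. Since $(1-q)\ln(1-q)\le-q+q^2$, the remaining terms total at most $\sum_i\mathbb Eq_i^2\lesssim\eta L$. ∎

From now on $Z,G,A,\Gamma,\gamma$ refer to $t=p$. Let $\Sigma=\operatorname{Cov}x=p^2\operatorname{Cov}h+p(1-p)D$. Direct calculation gives $\operatorname{Cov}(y,x)=\frac{1-p}p(\Sigma-pD)$. The best LAE therefore has output
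$$z^*=\mu+W^*(x-pa),\qquad W^*=\tfrac{1-p}p(I-pD\Sigma^{-1}).$$
Put $Z^*=z^*/\mu-1$. By orthogonality of least squares,
$$\mathcal E(W,b)=\|z/\mu-1-Z^*\|_a^2,\qquad s_i^2=\operatorname{Var}Z_i^*.\tag{7}$$

**Lemma A.5.** $\|Z^*-Z\|_a^2\lesssim\eta$.

*Proof.* Let $X=(pD)^{-1/2}(x-pa)$, $\chi=D^{1/2}\theta+\psi$ and $\Lambda=\sqrt p\,(\chi+\Delta)$. Conditioning on $q$ gives
$$\Omega:=\operatorname{Cov}X=I-p\operatorname{diag}(e)+\mathbb E\Lambda\Lambda^T\succeq(1-p)I+\mathbb E\Lambda\Lambda^T .$$
With $\Omega_0=I+p\tilde C$, we have $(pD)^{1/2}Z^*=(I-\Omega^{-1})X$ and $(pD)^{1/2}Z=(I-\Omega_0^{-1})X$. Hence
$$pL\,\|Z^*-Z\|_a^2=\|\Omega_0^{-1}(\Omega-\Omega_0)\Omega^{-1/2}\|_F^2,$$
where
$$\Omega-\Omega_0=p\big(\operatorname{Cov}\psi-\operatorname{diag}(e)\big)+p\,\mathbb E\chi\Delta^T+\sqrt p\,\mathbb E\Delta\Lambda^T .$$
The first term contributes $O(\eta L)$, by Lemma A.1 and (3).

For any centered vector $Y$, Bessel's inequality gives $\|\mathbb EY\Delta^T\|_F^2\le\|\operatorname{Cov}Y\|_{\rm op}\,\mathbb E\|\Delta\|_2^2$. Apply it to $Y=\Omega_0^{-1}\chi$, whose covariance is at most $(1+1/p)I$, and to $Y=\Omega^{-1/2}\Lambda$, whose covariance is at most $I$. The other two terms thus also contribute $O(\eta L)$. ∎

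Lemmas A.2 and A.5 imply $\|Z\|_a,\|Z^*\|_a\lesssim1$ and
$$\frac1L\sum_ia_i|s_i^2-\gamma_i|\lesssim\eta^{1/4}.\tag{8}$$

### A.3 Proofs for Bayes Optimality and the Recall Formula

*Proof of Theorem 3.3.* (a) Apply Lemma A.3 with $e^T=\eta^{-1/16}$. By (6), $g(t)-M(t)\ge-O(\eta^{1/16})$ for every $t$. By Lemma A.4, $\int_0^1(g-M)\le O(\sqrt\eta)$. So for $0<\delta\le1-p$,
$$\int_p^{p+\delta}(g-M)\le O(\eta^{1/16}).$$
On this interval $M(t)\le M(p)$ and $g(t)\ge\frac p{p+\delta}g(p)\ge g(p)-O(\delta)$. Taking $\delta=(1-p)\eta^{1/32}$ gives
$$g(p)-M(p)\le O(\eta^{1/32}).$$

Now let $T$ be arbitrary and $f=e^{[w^p]_T}$. By (6) and Lemma A.3,
$$H:=\langle\ell(\bar\lambda^p,f)\rangle\lesssim e^T\eta^{1/32}+e^{-T}.$$
We have $\ell(u,v)\ge(\sqrt u-\sqrt v)^2$ and
$$|u-v|\le2\sqrt u\,|\sqrt u-\sqrt v|+(\sqrt u-\sqrt v)^2.\tag{9}$$
Since $\langle\bar\lambda^p\rangle=1$, it follows that $\langle|\bar\lambda^p-f|\rangle\le2\sqrt H+H$.

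Given $x_{-i}$, the variable $\pi_i$ takes at most two values and has mean $\mu_i\bar\lambda_i^p$. It vanishes when $x_i=1$, which has conditional probability $pa_i\bar\lambda_i^p$. Thus
$$\mathbb E|\pi_i-\mu_i\bar\lambda_i^p|=2p(1-p)\,\mathbb E(a_i\bar\lambda_i^p)^2\le\mathbb Eq_i^2 .$$
The map $w\mapsto e^{[w]_T}$ is $e^T$-Lipschitz. Combining these facts with (3), every vector $w=w(x)$ satisfies
$$\big\langle|\pi/\mu-e^{[w]_T}|\big\rangle\lesssim e^T\big(\eta^c+\langle|w-Z+\gamma/2|\rangle\big)+e^{-T/2}.\tag{10}$$

If $\mathcal E>1$, claim (a) is trivial because its left side is at most $1+e^T$. Otherwise, (7) and Lemma A.5 give $\|z/\mu-1-Z\|_a\lesssim\sqrt{\eta+\mathcal E}$. With Lemma A.2, this gives $\langle|\operatorname{Var}z/\mu^2-\gamma|\rangle\lesssim(\eta+\mathcal E)^{1/4}$. Apply (10) to the bracketed expression in (1).

(b) Concavity and monotonicity of $N$ give $|N(k)/N(S)-1|\le|k/S-1|$. The ratio defining $\mathcal U$ lies in $[0,1]$. By (4), uniformly in $\sigma$,
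$$\mathcal U(\sigma)=\frac1{N(S)}\,\mathbb E\sum_j\alpha_j\pi_{\sigma(j)}+O(\eta^{1/4}).\tag{11}$$
The ordering $\hat\sigma$ maximizes $\sum_j\alpha_j\hat\pi_{\sigma(j)}$. Hence $\sum_j\alpha_j(\pi_{\sigma(j)}-\pi_{\hat\sigma(j)})\le2\|\pi-\hat\pi\|_1$ for every $\sigma$. Now use (a). ∎

*Proof of Corollary 3.4.* The MSE and the constraint both separate over rows. So the minimizer also minimizes $\mathcal E$ within its class, and it suffices to exhibit one zero-diagonal matrix with $\mathcal E\lesssim\sqrt\eta$.

Let $B=G+(\mathbf 1-pGa)\mathbf 1^T/(pL)$. Then
$$Bx-\mathbf 1-Z=(\mathbf 1-pGa)\Big(\frac{\mathbf 1^Tx}{pL}-1\Big).$$
Since $D^{1/2}(\mathbf 1-pGa)=(I-A)D^{1/2}\mathbf 1$, we have $\|\mathbf 1-pGa\|_a\le1$. By (4), the displayed vector has squared norm $O(\sqrt\eta)$.

Also $|B_{ii}|\lesssim1$, because $|G_{ij}|\le\tau^2$. Deleting the diagonal of $B$ thus changes $Bx$ by $O(\eta)$ in squared norm, by (c). Multiply row $i$ of the resulting matrix by $\mu_i$, and apply (7) and Lemma A.5. ∎

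*Proof of Theorem 4.1.* The sum of the $K$ largest entries of a vector $f\ge0$ equals $\min_{v\ge0}\{Kv+\sum_i(f_i-v)_+\}$, and is 1-Lipschitz in $\ell_1$. Let
$$\varphi_{i,v}(z)=\big(e^{[z-\gamma_i/2]_T}-v/\mu_i\big)_+,$$
$$F(v)=\frac1L\sum_ia_i\varphi_{i,v}(Z_i),\qquad F^\circ(v)=\frac1L\sum_ia_i\,\mathbb E\varphi_{i,v}(Z_i^\circ).$$
By (10) and (11),
$$\mathrm{Rec}_K^*=\mathbb E\min_{v\ge0}\{Kv/S+F(v)\}+O(e^T\eta^c+e^{-T/2}).$$

Each $\varphi_{i,v}$ is bounded by $e^T$ and is $e^T$-Lipschitz. The Gaussian covariance identity gives
$$\big|\operatorname{Cov}\big(\varphi_{i,v}(Z_i^\circ),\varphi_{l,v}(Z_l^\circ)\big)\big|\le e^{2T}|\Gamma_{il}|.$$
Expanding the square and using Lemma A.2 and (b) for $\Gamma$,
$$\mathbb E\big(F(v)-F^\circ(v)\big)^2\lesssim\frac{e^{2T}}{L^2}\sum_{i,l}a_ia_l\big(d_{il}+|\Gamma_{il}|\big)\lesssim e^{2T}\eta^{1/8}.$$

Both $F$ and $F^\circ$ are continuous, nonincreasing, at most $e^T$, and zero for large $v$. Choose $k+1$ grid points between which $F^\circ$ drops by at most $e^T/k$. Monotonicity gives
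$$\mathbb E\sup_v|F(v)-F^\circ(v)|\lesssim e^T(1/k+k\eta^{1/16}).$$
Take $k=\lceil\eta^{-1/32}\rceil$. Removing the clipping from $F^\circ$ costs $O(e^{-T})$.

The $L^1$ distance between the densities of $\mathcal N(s,1)$ and $\mathcal N(s',1)$ is at most $|s-s'|$. Thus, for $s,s'\ge0$,
$$\mathbb E\big|e^{s\xi-s^2/2}-e^{s'\xi-s'^2/2}\big|\le|s^2-s'^2|^{1/2}.\tag{12}$$
By (8), we may replace $\gamma_i$ with $s_i^2$ at cost $O(\eta^{1/8})$. Finally, let $T$ be a small absolute multiple of $\ln(1/\eta)$. ∎

*Proof of Corollary 4.2.* By (12), replacing every $s_i$ by $s$ in Theorem 4.1 costs at most $\sqrt\upsilon$. The formula then becomes
$$\mathbb E\big[e^{s\xi-s^2/2}\,\mathbf 1\{\xi>-\Phi^{-1}(K/n)\}\big]=\Phi\big(\Phi^{-1}(K/n)+s\big).$$
Let $w=z/\mu-1-s^2/2$. Since the $\mu_i$ are equal, sorting by $z$ also sorts $\mu e^{[w]_T}$, for every $T$. We may assume $\eta+\upsilon+\mathcal E\le1$. By (7), (8) and Lemma A.5,
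$$\langle|w-Z+\gamma/2|\rangle\lesssim(\eta+\upsilon+\mathcal E)^{1/4}.$$
Apply (10) and the argument for Theorem 3.3(b), then optimize over $T$. ∎

### A.4 Proofs for the Examples and Proposition 4.4

*Proof for Example 3.2.* Fix an item and omit its index. Let $q_0$ be the value of $q$ at $\theta=0$. Then $q\le q_0e^{|\theta|}$ and $a\ge q_0/2$, so $\lambda\le2e^{|\theta|}$. In particular, $b:=\mathbb E\lambda^\circ q\lesssim a$.

Since $q$ is proportional to $\lambda^\circ(1-q)$,
$$\lambda-\lambda^\circ=\frac{\lambda^\circ(b-q)}{1-b}.$$
If $b\le\frac12$, this gives $\mathbb E(\lambda-\lambda^\circ)^2\lesssim a^2$. If $b>\frac12$, then $1\lesssim a$ and the same bound is immediate. The claim about (b) follows from $\mathbb E(v_i^Tv_j)^4\le3\tau^8/r^2$ for $i\ne j$.

The bound $\lambda\le2e^{|\theta|}$ also gives $\omega\le2(2me^{k^2\tau^2/2})^{1/k}$ for all $k\ge1$. Taking $k=\max(1,\sqrt{2\ln m}/\tau)$ yields the estimate used in Section 5.1. ∎

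*Proof for Example 4.3.* Again $\mathbb E(v_i^Tv_j)^4\le3/r^2$ for $i\neq j$, so $\eta\to0$ in probability.

Let $B=\frac{pr}n\sum_iv_iv_i^T$ and $f(z)=z/(1+z)$. Then $\gamma_i=v_i^Tf(B)v_i$ and $\mathbb E\|B-pI\|_F^2\le r^2/n=o(r)$. Since $f$ is 1-Lipschitz on $[0,\infty)$,
$$\frac1n\sum_i|\gamma_i-f(p)|\le\frac{\operatorname{tr}\big(|f(B)-f(p)I|\,B\big)}{pr}\le\frac{\|B-pI\|_F\|B\|_F}{pr}\to0$$
in probability. Apply (8) and Corollaries 3.4 and 4.2. ∎

*Proof of Proposition 4.4.* Let $O_K(q)$ be the sum of the $K$ largest entries of $q$. In Example 4.3, the average of $|C_{ij}|$ tends to zero, so $\{i:\theta_i>0\}$ has $n/2+o(n)$ elements in probability. By (a), its expected $q$-mass is $(\Phi(1)+o(1))L$. Since $\|\lambda\|_a\lesssim1$, it follows that $\mathbb EO_K(q)\ge(\Phi(1)-o(1))L$.

By Carathéodory's theorem, some distribution on $O(n^2)$ vectors $q$ preserves the expectations of:

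- every $q_i$ and every $q_iq_j$, including $i=j$;
- $O_K(q)$;
- the conditional Recall@K of the population EASE matrix.

This population has the same $\mathbb Ehh^T$. It therefore has the same EASE matrix, with the same Recall@K, and it still satisfies (4).

Let $\hat q$ maximize the likelihood of $x$ over the atoms, and put $d(q,q')=\sum_i(\sqrt{q_i}-\sqrt{q_i'})^2$. Markov's inequality for the square root of the likelihood ratio shows that an atom $q'$ ties or beats the true atom $q$ with probability at most $e^{-p\,d(q,q')/2}$. A union bound gives $\mathbb E\,d(q,\hat q)=O(\ln n)$. By (9),
$$\mathbb E\|q-\hat q\|_1=O(\sqrt{L\ln n}+\ln n)=o(L).$$

Moreover, $\mathbb E[y_i\mid q,x]\ge(1-p)q_i(1-x_i)$ and $\sum_i\mathbb Eq_ix_i=p\sum_i\mathbb Eq_i^2=o(L)$. Ranking by $\hat q$ thus retrieves at least $(1-p)\mathbb EO_K(q)-o(L)$ held-out items on average. Dividing by $S$ and using (4) proves the claim. ∎

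### A.5 Proofs for the Sample Complexity

*Proof of Theorem 5.1.*

*Step 1: concentration.* We use the following form of Rudelson's inequality [10, Theorem 5.48]. If $Y_1,\dots,Y_m\in\mathbb R^d$ are i.i.d. with $\mathbb EY_1Y_1^T=I$ and $d\ge2$, then
$$\mathbb E\Big\|\frac1m\sum_jY_jY_j^T-I\Big\|_{\rm op}\le\max(\rho,\rho^2),\qquad\rho^2=\frac{c_1\ln d}m\,\mathbb E\max_j\|Y_j\|_2^2,$$
for an absolute constant $c_1$.

Apply it to $Y=(1,\Sigma^{-1/2}(x-pa))$. Since $\Sigma\succeq p(1-p)D$, we have $\|Y\|_2^2\lesssim L+\sum_ix_i/a_i$. Conditioning on $q$ gives
$$\mathbb E\exp\Big(a_{\min}\sum_i(x_i/a_i-2\lambda_i)\Big)\le1 .$$
Hence $\mathbb E\max_j\|Y_j\|_2^2\lesssim n\omega+\ln m/a_{\min}$.

Averaging over the masks cannot increase the expected operator norm. By Markov's inequality, with probability at least $1-\delta$,
$$|\hat{\mathbb E}f^2-\mathbb Ef^2|\le\epsilon\,\mathbb Ef^2\quad\text{for every affine function }f\text{ of }x .$$
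We work on this event. Taking $f=x_i$, minimizing over additive constants, and polarizing give, respectively,
$$|\hat a_i-a_i|\le\epsilon a_i,\qquad(1-\epsilon)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma,\qquad|\hat{\mathbb E}f-\mathbb Ef|\le\epsilon\sqrt{\operatorname{Var}f}.\tag{13}$$
Since $\|D^{1/2}\Sigma^{-1/2}\|_{\rm op}\lesssim1$,
$$\begin{aligned}\|D^{-1/2}(\tilde W-W^*)\Sigma^{1/2}\|_{\rm op}&=(1-p)\big\|D^{1/2}\Sigma^{-1/2}-(\hat DD^{-1})D^{1/2}\Sigma^{-1/2}(\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2})\big\|_{\rm op}\\&\lesssim\epsilon .\end{aligned}$$

*Step 2: approximation.* Write $|W|=\|D^{-1/2}W\Sigma^{1/2}\|_F$, and let $X$ be as in Lemma A.5. Let $A_k$ retain the $k$ largest eigenvalues of $A$. Let $W_k$ be the matrix of the LAE with $z/\mu-1=(pD)^{-1/2}A_kX$; it has rank at most $k$. Lemma A.1 gives
$$\mathbb E\|(A-A_k)X\|_2^2\le\operatorname{tr}\big[(A-A_k)^2(3I+2p\tilde C)\big]+2\,\mathbb E\|\Delta\|_2^2\lesssim\sum_{j>k}\nu_j^2+\eta L .$$
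Here $\sum_{j>k}\nu_j^2\le(\operatorname{tr}\tilde C)^2/k\lesssim L^2/k$. With Lemma A.5, we get $|W^*-W_k|^2\lesssim\eta L+L^2/k$.

*Step 3: truncation.* Suppose $Y=Y_0+E_1+E_2$ with $\operatorname{rank}Y_0\le k$, and let $Y_k$ be the truncated SVD of $Y$. Expanding $\|Y-Y_k\|_F^2\le\|Y-Y_0\|_F^2$ gives
$$\|Y_k-Y_0\|_F\le2\sqrt{2k}\,\|E_1\|_{\rm op}+2\|E_2\|_F .$$
Apply this to the image of $\tilde W=W_k+(\tilde W-W^*)+(W^*-W_k)$ under the map $W\mapsto\hat D^{-1/2}W\hat\Sigma^{1/2}$. By (13), replacing $(\hat D,\hat\Sigma)$ with $(D,\Sigma)$ changes these norms by bounded factors. Thus
$$|\hat W-W^*|^2\lesssim\eta L+L^2/k+k\epsilon^2 .$$

*Step 4: bias and calibration.* For $z=\hat Wx+\hat b$,
$$(1-p)^2L\,\mathcal E(\hat W,\hat b)=|\hat W-W^*|^2+\|D^{-1/2}(\mathbb Ez-\mu)\|_2^2 .$$
We have $\mathbb Ez-\mu=\hat\mu-\mu-p\hat W(\hat a-a)$. By (13), the last term is therefore $O(\epsilon^2(L+|\hat W|^2))$. Since $|W^*|^2\lesssim L$ and $2\epsilon\le L/k+k\epsilon^2/L$, this proves (2).

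For the last claim, we may assume that the right side of (2) is at most $1$. By (13), using empirical moments changes $\mu_i$ and $\operatorname{Var}z_i$ by factors $1+O(\epsilon)$. It thus changes $\hat\pi/\mu$ by $O(e^T\epsilon)$ in the norm $\langle|\cdot|\rangle$. Both parts of Theorem 3.3 follow as before. ∎

*Proof of Theorem 5.2.* Give the algorithm the latent vectors of all training users and the latent vector $u$ of the test user. Conditionally on these and on the training data, the $v_i$ are independent. Their posteriors $\rho_i$ do not depend on $u$.

Write $a=r/n$ and $q_i=a\lambda(v_i^Tu)$, so that $\operatorname{Var}\lambda=O(1)$. The test entries $h_i$ are conditionally independent, with probabilities $\bar q_i=a\int\lambda(v^Tu)\,d\rho_i(v)$. After $x$ is revealed, the conditional mean of $y_i$ is at most
$$\frac{(1-p)\bar q_i}{1-p\bar q_i}\le(1-p)\bar q_i+\bar q_i^2 .$$
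By (4), the algorithm's expected Recall@K is therefore at most
$$\frac Kn+\frac1n\sum_i\mathbb E|\bar q_i/a-1|+o(1).$$

Expanding $\lambda$ in Hermite polynomials gives $|\operatorname{Cov}(\lambda(v^Tu),\lambda(v'^Tu))|\le|v^Tv'|\operatorname{Var}\lambda$. Hence
$$\mathbb E_u(\bar q_i/a-1)^2\lesssim\iint|v^Tv'|\,d\rho_i(v)\,d\rho_i(v').$$
Under the uniform prior $\rho_0$, we have $\int e^{s|v^Tv'|}d\rho_0(v)\le2e^{s^2/(2r)}$ for $s>0$. The Donsker–Varadhan inequality, optimized over $s$, bounds the double integral by
$$\sqrt{2\big(\mathrm{KL}(\rho_i\|\rho_0)+\ln2\big)/r}.$$

The mean of $\mathrm{KL}(\rho_i\|\rho_0)$ is the conditional mutual information between $v_i$ and the $m$ training entries of item $i$. Comparing these entries with independent $\mathrm{Bernoulli}(a)$ variables, and using $\mathrm{KL}\le\chi^2$, bounds it by $ma\operatorname{Var}\lambda/(1-a)=O(mr/n)$. Thus
$$\mathbb E|\bar q_i/a-1|\lesssim(m/n+1/r)^{1/4}\to0.\qquad∎$$

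## Appendix B: Related Works

**Theory of LAEs.** The hold-out model and relaxed MSE come from Guo et al. [4]. Steck [2, 11] derived the closed forms, their dropout interpretation and their connection to Gaussian Markov random fields. Low-rank closed forms and more general objectives appear in [12, 13]. Wortsman et al. [5] give exact asymptotics for zero-diagonal ridge regression on real-valued data. Srisoparp and Ponnoprat [14] recover topics from LAE weights. Kleinberg and Sandler [7] obtain near-optimal recommendations in mixture models when histories are long enough to estimate each user's preferences. To our knowledge, none of these works proves optimality against all recommenders for binary histories that leave the user's tastes uncertain.

**Linear methods under nonlinear links.** Least squares recovers a single-index direction under Gaussian or elliptical designs, by work of Brillinger and of Li and Duan [15]. Ramirez and Paninski [16] use the fact that averaging an exponential-link likelihood over a Gaussian design yields essentially linear estimators. Arora et al. [17] use a related concentration of partition functions. These are the closest precedents for our mechanism. Barbier et al. [18] determine Bayes errors of generalized linear models with i.i.d. designs. Theorem 3.3 allows a deterministic covariance and a misspecified model, and its predictor is never given the item embeddings. The reference model is a discrete analogue of a log-Gaussian Cox process [19].

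**Proof techniques.** The lower bound in Lemma A.4 uses the variational inequality of Barber and Agakov [9]. Log-determinant approximations to information are familiar in neural coding [20], and Zheng and Benjamini [21] relate information to classification accuracy in a Gaussian limit. The upper bound in Lemma A.4 adapts the information–estimation identity for Poisson channels [22] to hold-out masks. Deducing optimality by matching integrated errors is the area argument of [23, 24]. Step 3 in the proof of Theorem 5.1 is standard in reduced-rank regression [25].

## Appendix C: Conclusions and Discussions

In a sparse population with nearly Gaussian tastes and many weak correlations, the least-squares score of an item carries essentially all the information that the history holds about that item. The Bayes predictor is a known increasing function of this score. In this regime, the MSE of the best LAE determines the best Recall@K, and nonlinear recommenders have no asymptotic ranking advantage over a calibrated LAE.

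### C.1 Limitations

The exponent $c$ is small and the constants are not optimized. The results are asymptotic guarantees and should not be read as numerical certificates. We report no experiments.

The Recall bounds are additive. For fixed $\tau$ and $p$, they give vanishing relative error when $K/n\gg\eta^c$. Because the constants are $e^{O(\tau^2)}$, the bounds also allow $\tau^2$ to grow as a small multiple of $\ln(1/\eta)$. They do not give a relative guarantee for fixed $K$ as $n\to\infty$.

Assumption 3.1 excludes dominant common factors, such as large differences in user activity, and widespread near-duplicate items. Real datasets often contain both. Optimality of the raw, uncalibrated scores is proved only for homogeneous items. Finally, Proposition 4.4 shows that condition (a) cannot be verified from co-occurrences alone.
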